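# One Stream, Many Viewers: The Exact Latency–Interruption Trade-off of Live Wireless Broadcast in Heavy Traffic

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the trade-off between playback latency and video interruption when an access point broadcasts one live stream to $N$ clients. The links erase packets independently, feedback is instantaneous and public, and arbitrary codes are allowed over a packet field with more than $N$ elements. We fix $N$ and let the latencies, which may differ among clients, grow in proportion to a scale $\ell$. The link reliabilities stay within $O(1/\ell)$ of the video bitrate $p$.

In this limit we characterize all achievable vectors of interrupt rates. They are the costs of confining an $N$-dimensional Brownian motion to an explicit polytope. The converse holds for every code, and a linear code attains it.

At full load, a client watching alone with a latency of $\ell$ packets has asymptotic interrupt rate $p(1-p)/(2\ell)$. We show that every client in an audience of any fixed size can have rate $p(2-p)/(2\ell)$. This constant is optimal in the subsequent limit $N\to\infty$.

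## 1 Introduction

A live video should be played soon after it is generated, and it should be played without interruption. Over an unreliable link these goals conflict. Hsieh, Liu and Hou [1] quantified the conflict for an access point (AP) that sends a separate stream to each client. They approximated each playback buffer by a Brownian motion between two barriers and obtained the *capacity region for quality of experience* (QoE). For one fully loaded link with reliability $p$ and a latency of $\ell$ packets, their interrupt rate is $p(1-p)/(2\ell)$.

Many live videos are watched by several clients of the same AP. Sending each client its own copy divides the bitrate by $N$. Coded broadcast keeps the full bitrate, but the clients lose different packets, and every transmission must serve both the clients that are ahead and those that are behind. The AP can also mix packets of different ages in arbitrary ways, so there is no obvious buffer to approximate.

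We ask how much of the single-client trade-off survives. Our results assume independent erasures, instantaneous public feedback, a packet field with more than $N$ elements, and the heavy-traffic limit of Section 3.3. The contributions are:

- We define a backlog $Q_n$ for an arbitrary code. Apart from lower-order terms, a client with latency $\ell_n$ must satisfy
$$Q_n-\alpha Q_m\le(1-\alpha)\ell_n\quad\text{for every client }m,\qquad \alpha=\frac1{2-p}.$$
With equal latencies, no client can buffer more than $2-p$ times as much as another.
- We show that these pairwise constraints are the only ones. We construct a linear code that operates anywhere in the interior of the resulting polytope without wasting receptions.
- We obtain a necessary and sufficient condition for a vector of interrupt rates to be feasible, for every $N$ and every profile of latencies (Theorem 4). This is a limit theorem for the packet system, and no Brownian approximation is assumed.
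- We derive a rule for large audiences: in the single-client formula, replace the variance $p(1-p)$ by $p(2-p)$. The resulting rates are feasible for every $N$, and their sum is optimal up to $o(N)$ (Theorem 5).

Section 2 reviews earlier work and Section 3 gives the model. Section 4 studies the buffers, and Section 5 derives the necessary condition. Section 6 presents the code and proves its optimality. Section 7 treats large audiences, and Section 8 concludes.

## 2 Related Work

**Latency and video interruption.** The playback model and the notion of a capacity region for QoE come from [1]. Guo *et al.* [2] extend that approach to Markovian fading. Both papers schedule uncoded packets of separate streams.

**Brownian control.** Atar and Shifrin [3] solve a finite-buffer control problem whose workload is one-dimensional. Our limit is an $N$-dimensional ergodic singular control problem, of the kind studied by Hynd [4]. We describe it through test functions and stationary measures, in the spirit of Kurtz and Stockbridge [5].

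**Delay in coded broadcast.** Durvy *et al.* [6] give a throughput-optimal, instantly decodable scheme for two receivers. Sundararajan *et al.* propose schemes for three [7] and more [8] receivers, and conjecture that their heavy-traffic delay has the single-receiver order. Li *et al.* [9] study throughput under hard deadlines, and Joshi *et al.* [10] study the smoothness of in-order delivery. We are not aware of an earlier determination of the optimal heavy-traffic interrupt rates, even for two clients.

**Erasure broadcast with feedback.** We use two ideas from the capacity theory of this channel. The first is to compare one receiver with a pair of cooperating receivers [11]. The factor $1/(2-p)$ appears in this way in the entropy leakage lemma of Vahid *et al.* [12]. The second is to replace an undelivered packet by an overheard combination, as done by Wang [13] and Gatzianas *et al.* [14], and with side information by Ghorbel *et al.* [15]. Step 1 of our code adapts this method.

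A capacity theorem can afford to waste any vanishing fraction of the slots. Here the unplanned waste must be $o(1/\ell)$ per slot, which is less than one packet per latency window.

## 3 Model and Problem Formulation

### 3.1 Network Topology and Channel Model

One AP serves the clients $[N]=\{1,\dots,N\}$. A packet is an element of a finite field $\mathbb F$ with $|\mathbb F|>N$. In slot $t$ the AP broadcasts $X_t\in\mathbb F$, and client $n$ receives it if $I_n(t)=1$. The indicators $I_n(t)$ are independent across clients and slots, with $\mathbb P[I_n(t)=1]=p_n$.

After each slot, the indicators are announced to all parties, who also share a random seed. Our code uses this information at the clients only to identify coding coefficients. The cost of feedback and headers is not counted.

### 3.2 The Model for Live Broadcast

The video packets $W_1,W_2,\dots$ are independent and uniform on $\mathbb F$, and are independent of the channel and the seed. The bitrate is $p\in(0,1)$, so $k(t)=\lfloor pt\rfloor$ packets have been generated by the end of slot $t$. A *policy* chooses $X_t$ as any function of $W_1,\dots,W_{k(t-1)}$, the past indicators and the seed.

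Client $n$ has a playback latency of $\ell_n$ packets: packet $k$ is due when packet $k+\ell_n$ is generated. The client plays $W_k$ if its observations then determine $W_k$ with certainty. Otherwise it skips the packet, which is an *interruption*. Let $D_n(t)$ count its interruptions up to slot $t$. Its interrupt rate is
$$\delta_n=\limsup_{t\to\infty}\mathbb E[D_n(t)]/t.$$

### 3.3 Problem Formulation

Fix $N$, $p$, and numbers $a_n>0$ and $\varepsilon_n\in\mathbb R$. We let $\ell\to\infty$ with
$$\ell_n=\lfloor a_n\ell\rfloor,\qquad p_n=p+\varepsilon_n/\ell .$$
Link $n$ is fully loaded if $\varepsilon_n=0$, and slightly under-loaded if $\varepsilon_n>0$.

**Definition 1.** A vector $\beta\in\mathbb R_+^N$ is *feasible* if there are policies, one for each $\ell$, with $\limsup_{\ell\to\infty}\ell\delta_n\le\beta_n$ for all $n$. The feasible vectors form the *capacity region for QoE*.

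We write
$$q=1-p,\qquad \sigma^2=pq,\qquad \alpha=\frac1{2-p},\qquad b_n=(1-\alpha)a_n .$$
In Sections 4–6, the constants $c,C>0$ and those in $O(\cdot)$ may depend on the fixed parameters, but not on $\ell$ or $t$.

## 4 Characterization of the Buffering Processes

A coded buffer need not contain any whole packet, so we measure it by entropy. Let $\omega^t$ consist of the seed and the indicators up to slot $t$. All entropies are taken in base $|\mathbb F|$ with $\omega^t$ held fixed. They are therefore random variables.

Let $Y_S^t$ be the symbols received up to slot $t$ by at least one client in $S$. Put $k_n(t)=k(t)-\ell_n$, and consider $t$ large enough that every $k_n(t-1)$ is nonnegative. The *backlog* of client $n$ is
$$Q_n(t)=\sum_{k_n(t)<i\le k(t)}H(W_i\mid Y_n^t,W_{<i})\in[0,\ell_n].$$
If packet $i$ is due at client $n$ at the end of slot $t$, let $d_n(t)=H(W_i\mid Y_n^t,W_{<i})$. If no packet is due, let $d_n(t)=0$. A packet that is played has no remaining uncertainty, so
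$$\mathbb E[d_n(t)]\le\mathbb E[D_n(t)-D_n(t-1)].\tag{1}$$

**Theorem 1.** *Under any policy there are $u_n(t)\in[0,1]$ such that*
$$Q_n(t)-Q_n(t-1)=k(t)-k(t-1)-I_n(t)+u_n(t)-d_n(t).\tag{2}$$
*Moreover, for $m\ne n$,*
$$Q_n(t)-\alpha Q_m(t)\le(1-\alpha)\ell_n+R_{nm}(t)+\sum_{t-C\ell<s\le t}d_m(s),\tag{3}$$
*where $\mathbb E|R_{nm}(t)|\le C\sqrt\ell$.*

*Proof.* Define
$$F_S(t,k)=H(Y_S^t\mid W_{\le k}),\qquad h_S(t,k)=H(X_t\mid Y_S^{t-1},W_{\le k}).$$
The quantity $h_S(t,k)\in[0,1]$ depends only on $\omega^{t-1}$. It vanishes when $k(t-1)\le k$. By the chain rule,
$$F_S(t,k)-F_S(t-1,k)=h_S(t,k)\max_{n\in S}I_n(t).\tag{4}$$
Since $Y_n^t$ is a function of $W_{\le k(t)}$, we also have, for $k\le k(t)$,
$$F_n(t,k)=\sum_{k<i\le k(t)}\big(1-H(W_i\mid Y_n^t,W_{<i})\big).\tag{5}$$
Thus $Q_n(t)=\ell_n-F_n(t,k_n(t))$. Equations (4) and (5) give (2), with $u_n(t)=I_n(t)\big(1-h_n(t,k_n(t-1))\big)$.

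For (3), fix $k=k_n(t)$ and sum (4) over time. Only the last $C\ell$ slots contribute. Replacing each indicator by its mean changes the sum by a martingale with second moment at most $C\ell$. Hence, up to errors of expected size $O(\sqrt\ell)$,
$$F_n(t,k)=p\sum_{s\le t}h_n(s,k),\qquad F_{\{n,m\}}(t,k)=p(2-p)\sum_{s\le t}h_{\{n,m\}}(s,k).$$
Now $h_n\ge h_{\{n,m\}}$ and $F_{\{n,m\}}\ge F_m$. It follows that
$$\ell_n-Q_n(t)\ge\alpha F_m(t,k)-R_{nm}(t).$$

Finally, expand $F_m(t,k)$ by (5). The entropies with $i>k_m(t)$ sum to at most $Q_m(t)$. Every other packet in the sum was due at client $m$ in some slot $s$ among the last $C\ell$, and its entropy is at most $d_m(s)$. So $F_m(t,k)\ge\ell_n-Q_m(t)-\sum_s d_m(s)$, which proves (3). ∎

By (2), each backlog is a random walk with two controls. Redundant receptions push it up, and interruptions push it down. Inequality (3) couples the walks.

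## 5 The Brownian Framework

### 5.1 A Necessary Condition for Feasibility

Define the polytope
$$\mathcal P=\{x\in\mathbb R_+^N:\ x_n-\alpha x_m\le b_n\ \text{ for all }m,n\in[N]\}.$$
The constraint with $m=n$ says $x_n\le a_n$. Note that $\mathcal P$ contains the box $\prod_n[0,b_n]$. Let
$$\mathcal Lf=\frac{\sigma^2}{2}\Delta f-\varepsilon\cdot\nabla f.$$
For $w\in\mathbb R_+^N$, let $\mathcal F_w$ be the set of smooth functions on $\mathbb R^N$ with bounded second and third derivatives and with $0\le\partial_nf\le w_n$ for all $n$. Put
$$\Lambda(w)=\sup_{f\in\mathcal F_w}\ \min_{x\in\mathcal P}\mathcal Lf(x).\tag{6}$$
This number is nonnegative. Averaging $\mathcal Lf$ over the box shows that it is finite.

**Theorem 2.** *If $\beta$ is feasible, then $w\cdot\beta\ge\Lambda(w)$ for every $w\in\mathbb R_+^N$.*

*Proof.* Take policies that achieve $\beta$, so that $\delta_n=O(1/\ell)$. Let $x_n(t)=(Q_n(t)+pt-k(t))/\ell$. This process is bounded and nonnegative, and its increment is $(p-I_n+u_n-d_n)/\ell$. By (1) and (2), the long-run averages of $\mathbb E[d_n]$ and $\mathbb E[u_n]$ are $O(1/\ell)$.

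Suppose a nonnegative vector violates the constraints of $\mathcal P$ by at most $v$. Dividing it by $1+v/\min_n b_n$ puts it in $\mathcal P$. Hence, by (3), the long-run average of $\mathbb E[\operatorname{dist}(x(t),\mathcal P)]$ is $O(\ell^{-1/2})$.

Fix $f\in\mathcal F_w$. Taylor's formula and the bound $\nabla f\cdot(u-d)\ge-w\cdot d$ give
$$\ell^2\,\mathbb E[f(x(t))-f(x(t-1))]\ \ge\ \mathbb E[\mathcal Lf(x(t-1))]-\ell\, w\cdot\mathbb E[d(t)]-C_f\Big(\frac1\ell+\sum_n\mathbb E[u_n(t)+d_n(t)]\Big).$$
The left side has time average zero. Since $\mathcal Lf$ is Lipschitz, we get
$$\ell\,w\cdot\delta\ge\min_{\mathcal P}\mathcal Lf-O(\ell^{-1/2}).$$
Let $\ell\to\infty$, and then take the supremum over $f$. ∎

### 5.2 The Cost of Confinement

The next lemma shows that a Brownian motion can be held in $\mathcal P$ at cost $\Lambda(w)$ per unit time. Pushing coordinate $n$ down costs $w_n$ per unit, and pushing it up is free.

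For a compact set $\mathcal S$ with nonempty interior, define $\Lambda_{\mathcal S}$ by (6) with $\mathcal S$ in place of $\mathcal P$. Let $Z^{(s)}$ be Gaussian with mean $-s\varepsilon$ and covariance $s\sigma^2$ times the identity. Let $\mathcal W$ denote the $L^1$-Wasserstein distance.

**Lemma 1.** *For each $w$ there is a probability measure $\rho$ on $\mathcal S$ with the following property. Let $s>0$, let $Z$ be an integrable random vector, and let $\xi\sim\rho$ be independent of $Z$. Then some randomized map takes $\xi+Z$ to a point $\xi'\sim\rho$ with*
$$\mathbb E\sum_nw_n(\xi_n+Z_n-\xi_n')^+\le s\Lambda_{\mathcal S}(w)+|w|\,\mathcal W(Z,Z^{(s)}).\tag{7}$$

*Proof.* The probability measures on $\mathcal S$ form a weakly compact convex set, and $\int\mathcal Lf\,d\rho$ is bilinear. By the minimax theorem [16], some $\rho$ satisfies $\int\mathcal Lf\,d\rho\le\Lambda_{\mathcal S}(w)$ for all $f\in\mathcal F_w$.

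If $f\in\mathcal F_w$, then $f_r(x)=\mathbb Ef(x+Z^{(r)})$ also lies in $\mathcal F_w$. Therefore
$$\mathbb Ef(\xi+Z^{(s)})-\mathbb Ef(\xi)=\int_0^s\!\!\int\mathcal Lf_r\,d\rho\,dr\le s\Lambda_{\mathcal S}(w).$$
Replacing $Z^{(s)}$ by $Z$ adds at most $|w|\,\mathcal W(Z,Z^{(s)})$.

The cost $c(y,y')=\sum_nw_n(y_n-y_n')^+$ vanishes on the diagonal and satisfies the triangle inequality. By Kantorovich duality [17, Theorem 5.10], the least expected cost of a coupling of $\xi+Z$ with $\rho$ is attained. It equals the supremum of $\mathbb Ef(\xi+Z)-\mathbb Ef(\xi)$ over functions with $f(y)-f(y')\le c(y,y')$. By mollification, each such function is a uniform limit of members of $\mathcal F_w$. ∎

## 6 A QoE-Optimal Coding Policy

We now construct a code whose backlogs follow any slowly controlled random walk inside $\mathcal P$. Each client is kept short of a fraction $1-\alpha$ of the recent video. It continually exchanges its oldest missing packets for new ones, so a backlog can persist without reaching its deadline.

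### 6.1 Holes and Labels

We identify a linear combination of packets with its coefficient vector. The AP *opens* packets in order and uses only opened packets. Occasionally it *retires* a packet and never uses it again. Let $V$ be the span of the opened packets that are not retired.

For each client $n$, the AP records a subspace $\mathcal Y_n\subseteq V$ of combinations known to that client. It also keeps a list of vectors, called the *holes* of $n$, ordered by age. Each hole of $n$ has a *label* $U$ with $n\in U\subseteq[N]$.

The labels must occur in specific proportions, which come from the following Markov chain. Start from $U=\emptyset$. At each step, every client outside $U$ joins it independently with probability $p$, and then the chain stops with probability $p$. The probability that a step takes $U'$ to $U\supseteq U'$ is
$$P(U',U)=p^{|U\setminus U'|}q^{N-|U|}.$$
Let $\tau_U$ be the expected number of steps started from $U$, and let $g_U$ be the probability of stopping at $U$. Then $\sum_U\tau_U=1/p$, and
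$$\tau_U=\mathbf 1_{\{U=\emptyset\}}+q\sum_{U'\subseteq U}\tau_{U'}P(U',U),\qquad g_U=p\sum_{U'\subseteq U}\tau_{U'}P(U',U).\tag{8}$$
If $n\in U\setminus U'$, then $qP(U',U)=pP(U',U\setminus\{n\})$. Splitting the first sum in (8) therefore gives the key identity
$$\tau_U=g_{U\setminus\{n\}}+q\sum_{U':\,n\in U'\subseteq U}\tau_{U'}P(U',U)\qquad(n\in U).\tag{9}$$
The chain stops without client $n$ with probability
$$\sum_{U\ni n}g_{U\setminus\{n\}}=\frac{pq}{1-q^2}=1-\alpha .$$

For each $n$, fix an infinite *template* sequence of labels. We require that any $j$ consecutive terms contain the label $U\ni n$ exactly $jg_{U\setminus\{n\}}/(1-\alpha)+O(1)$ times. Merging the progressions $\{i/g_{U\setminus\{n\}}\}_{i\ge1}$ in increasing order gives such a sequence.

Time is divided into *epochs* of $T=\lceil\sqrt\ell\rceil$ slots. Between epochs we maintain three properties.

- **(H1)** The holes of $n$ form a basis of $V/\mathcal Y_n$. For each epoch $e$, every unretired packet opened by the end of $e$ lies in the span of $\mathcal Y_n$ and those holes of $n$ that were created by the end of $e$.
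- **(H2)** A hole of $n$ with label $U$ lies in $\mathcal Y_m$ for all $m\in U\setminus\{n\}$.
- **(H3)** The labels in the list of $n$ are consecutive terms of its template.

### 6.2 Coding Policy

An epoch takes two inputs. The first is the number $M$ of packets to open, with $|M-pT|\le2^{N+1}T^{2/3}$. The second is a control $r\in\{-1,0,1\}^N$. Put $K=\lfloor pT-T^{3/4}\rfloor$. We assume that the $M$ packets have already been generated and that each list has at least $T$ holes.

> **Hole-Exchange Policy (one epoch).**
>
> **1. Exchange.** The first $\lfloor(1-\alpha)K\rfloor$ holes of each client leave its list and become its active *items*. Open $K$ packets and make them the active items, with label $\emptyset$, of a virtual client $0$. The receptions of client $0$ are independent coin flips with bias $p$.
>
> Process the sets $U\subseteq[N]$ in order of increasing size. While every $n\in U\cup\{0\}$ has an active item labelled $U$, select one such item for each of them. Send a linear combination $v$ of the selected items, chosen as in Lemma 2. Let $R\subseteq[N]$ be the real clients that receive it. Replace each selected item by $v$ and relabel it $U\cup R$. Make it inactive if its owner received $v$.
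>
> At the end, each of the $K$ virtual items, with final label $U$, becomes a new hole of every $n\notin U$, labelled $U\cup\{n\}$.
>
> **2. Clean-up.** While some real client $n$ has an active item $z$, open a packet $x$ and send it once. If $n$ alone receives it, send $x+z$ once, and make $z$ inactive if $n$ receives this too. A client $m$ that receives nothing in this attempt gets the new hole $x$, labelled $\{m\}$.
>
> **3. Top-up and control.** Open packets and send each once, until $M$ have been opened in the epoch. A packet received by the set $R$ becomes a new hole of each $n\notin R$, labelled $R\cup\{n\}$. There are two exceptions, applied to different packets for different clients. If $r_n=-1$, retire one packet with $R=[N]\setminus\{n\}$, creating no hole. If $r_n=1$, treat one reception of client $n$ as an erasure.
>
> **4. Trimming.** Order the new holes of each client so that they continue its template for as long as possible, and put the rest last. In each remaining slot, send a combination of the $N$ last holes, one from each list. Each client that receives it deletes its last hole.

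Apart from the exceptions in Step 3, every vector received by client $n$ is added to $\mathcal Y_n$.

**Lemma 2.** *The combinations can be chosen so that the following holds. Suppose Steps 1–3 finish within the epoch and Step 4 deletes only new holes. Then (H1) and (H2) are preserved, and the length of the list of $n$ changes by*
$$M-\sum_{t\in\text{epoch}}I_n(t)+r_n.\tag{10}$$

*Proof.* Let $V^0$ be the value of $V$ before the epoch. Let $\mathcal Z_n$ be the span of $\mathcal Y_n$ and the active items of $n$, and let $\mathcal Z_n^0\subseteq V^0$ be its initial value. During Step 1 we maintain four invariants:

1. The active items of a real client $n$ form a basis of $\mathcal Z_n/\mathcal Y_n$.
2. Every item labelled $U$ lies in $\mathcal Z_n$ for all $n\in U$.
3. The $K$ virtual items form a basis of $V/V^0$.
4. $\mathcal Z_n$ is the direct sum of $\mathcal Z_n^0$ and the span of the virtual items whose label contains $n$.

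They hold initially by (H1) and (H2).

Consider a transmission for the set $U$. By invariant 2, $v\in\mathcal Z_n$ for all $n\in U$. We impose the following conditions on $v$:

- For $n\in U$, its coordinate on the selected item of $n$, in $\mathcal Z_n/\mathcal Y_n$, is nonzero.
- For real $n\notin U$, we have $v\notin\mathcal Z_n$.
- Its coordinate on the selected virtual item, in $V/V^0$, is nonzero.

A condition of the first kind is met by the selected item of $n$ itself. The others are met by the selected virtual item, by invariants 3 and 4. So the conditions exclude $N+1$ proper subspaces of coefficients. These cannot cover the coefficient space, since $|\mathbb F|\ge N+1$.

With this choice, invariants 2 and 3 are preserved. For $n\in U$, the space $\mathcal Z_n$ does not change. Invariant 1 then holds by basis exchange, and invariant 4 by counting dimensions. For $n\in R\setminus U$, both $\mathcal Y_n$ and $\mathcal Z_n$ gain the vector $v\notin\mathcal Z_n$, which is now a virtual item whose label contains $n$. Nothing changes for the remaining clients.

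After Step 1, invariants 1, 3 and 4 show that the active items and the holes of $n$ together form a basis of $V/\mathcal Y_n$. Steps 2 and 3 preserve this. Indeed, each packet $x$ added to $V$ gives every client either the hole $x$ or a known vector with coefficient one on $x$. Also, an item becomes inactive only when its owner learns it.

In Step 4, choose a combination that has, for every $n$, a nonzero coordinate on the last hole of $n$ in $V/\mathcal Y_n$. This excludes $N$ proper subspaces, and the basis property is again preserved.

The space $\mathcal Z_n$ never shrinks, and it equals $\mathcal Y_n$ after Step 2. So client $n$ has learned all the old holes removed from its list, which gives the second part of (H1). It has also learned every virtual item whose label contains $n$, which gives (H2) for the holes from Step 1. The other new holes satisfy (H2) by construction.

Finally, outside the exceptions in Step 3, each opened packet raises $\dim V$ by one, and each reception of $n$ raises $\dim\mathcal Y_n$ by one. The exceptions contribute $r_n$ to the difference. This proves (10). ∎

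**Lemma 3.** *For large $\ell$, and conditionally on the past, the following hold with probability at least $1-e^{-cT^{1/3}}$. The hypotheses of Lemma 2 are met, and (H3) is preserved. Each client has between $pT-2^NT^{2/3}$ and $pT+2^NT^{2/3}$ receptions, and it ends the epoch with $(1-\alpha)K+O(T^{2/3})$ new holes.*

*Proof.* Consider each interval of the epoch and each reception pattern of $\{0,\dots,N\}$. By Hoeffding's inequality, we may assume that the pattern count is within $T^{2/3}$ of its mean under reliability $p$. The bias from $p_n\ne p$ is only $O(T/\ell)$. Below, $\approx$ means equality up to $O(T^{2/3})$.

We claim that the phase for $U$ lasts $\approx K\tau_U$ slots, and argue by induction on $|U|$. In a slot of an earlier phase $U'\subset U$, each selected item becomes an active item labelled $U$ with frequency $qP(U',U)$. The virtual client starts with $K\mathbf 1_{\{U=\emptyset\}}$ items labelled $U$. By (H3), a real client $n\in U$ starts with $Kg_{U\setminus\{n\}}+O(1)$ of them. Equations (8) and (9) show that every participant enters the phase with
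$$\approx K\tau_U\big(1-qP(U,U)\big)$$
active items labelled $U$. Each participant uses them up with frequency $1-qP(U,U)>0$. This proves the claim, and shows that only $O(T^{2/3})$ items remain active.

Step 1 therefore takes $\approx K/p$ slots. By (8), it gives client $n$ a number $\approx Kg_{U\setminus\{n\}}$ of new holes with each label $U\ni n$.

Each attempt in Step 2 succeeds with conditional probability at least $c$. So this step uses $O(T^{2/3})$ slots and packets, except with probability $e^{-cT^{2/3}}$.

Step 3 then takes $\approx T^{3/4}$ slots. The time used so far is $\approx T-(1/p-1)T^{3/4}$, which is less than $T$. Every reception pattern occurs at least $cT^{3/4}$ times in Step 3. Hence the control $r$ can be carried out, and each client gains at least $cT^{3/4}$ further holes of every label. Its new holes can thus continue the template for at least $(1-\alpha)K+cT^{3/4}$ terms.

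By the dimension count behind (10), trimming reduces the number of new holes to $\approx(1-\alpha)K$. So only new holes are deleted, and all the survivors follow the template. ∎

Trimming restores (H3) exactly. This is why the $O(T^{2/3})$ errors do not accumulate from one epoch to the next.

### 6.3 Proof of QoE-Optimality

**Theorem 3.** *For every $w\in\mathbb R_+^N$ there are linear policies with*
$$\limsup_{\ell\to\infty}\ell\,w\cdot\delta\le\Lambda(w).$$

*Proof.* **Leaving a margin.** Take $z$ in the interior of $\mathcal P$ and a small $\gamma>0$. Let $\mathcal S=z+(1-\gamma)(\mathcal P-z)$. For some $\eta>0$, every $x\in\mathcal S$ satisfies
$$x_n\ge3\eta,\qquad x_n-\alpha x_m\le b_n-3\eta\qquad\text{for all }m,n.\tag{11}$$
If $f\in\mathcal F_w$, then $f(z+(1-\gamma)(x-z))/(1-\gamma)$ also lies in $\mathcal F_w$. Using it in (6) gives
$$(1-\gamma)\Lambda_{\mathcal S}(w)\le\Lambda(w)+\gamma\sum_nw_n|\varepsilon_n|.$$
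So it suffices to attain $\Lambda_{\mathcal S}(w)$ for each fixed $\gamma$, and then let $\gamma\to0$ slowly with $\ell$. Let $\rho$ be the measure on $\mathcal S$ given by Lemma 1.

**Runs.** A *frame* consists of $\lceil\ell^{5/4}\rceil$ epochs, so it has $J\sim\ell^{7/4}$ slots. A *run* consists of $\lceil\ell\rceil$ frames. After an initial wait of $C\ell$ slots, the AP performs successive runs and starts afresh in each.

Let $\hat Q_0$ be the number of generated packets not yet opened. Let $L_n$ be the length of the list of $n$, and put $\hat Q_n=\hat Q_0+L_n$.

At the start of a run, draw $\xi_0\sim\rho$. Set $\hat Q_n=\lfloor\ell\xi_{0,n}\rfloor$ and $\hat Q_0=\min_{n\ge1}\hat Q_n-\lfloor\eta\ell\rfloor$. Regard the newest $\hat Q_0$ packets as unopened, and abandon all older ones. Fill the lists with dummy holes that follow the templates. Each dummy is a new formal packet with value zero, recorded as known to all clients except its owner. Then (H1)–(H3) hold.

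In each epoch, choose $M$ so that $\hat Q_0$ ends at the value that $\min_{n\ge1}\hat Q_n-\lfloor\eta\ell\rfloor$ had at the start of the epoch. By (10), over an epoch starting after slot $t$, the quantity $\hat Q_n$ changes by exactly
$$k(t+T)-k(t)-\sum_{t<s\le t+T}I_n(s)+r_n.\tag{12}$$
While the conclusions of Lemma 3 hold, this change is at most $2^NT^{2/3}+2$ in absolute value. So $M$ stays in its permitted range.

**The control.** Let $Z_{j,n}=\ell^{-1}\sum_t(p-I_n(t))$, where the sum is over frame $j\ge0$. The mean central limit theorem [18] states that a sum of i.i.d. variables is within Wasserstein distance $C\mu_3/\mu_2$ of the Gaussian with the same mean and variance. Here $\mu_2$ and $\mu_3$ are the absolute central moments of one summand. It follows that $\mathcal W(Z_j,Z^{(s)})=O(1/\ell)$ for $s=J/\ell^2$.

After frame $j$, use Lemma 1 to map $\xi_j+Z_j$ to $\xi_{j+1}\sim\rho$. Spread the correction $\ell(\xi_{j+1}-\xi_j-Z_j)$ evenly over the epochs of frame $j+1$. Take the controls $r$ to be the increments of the integer part of the cumulative correction.

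Declare failure if a conclusion of Lemma 3 fails, or if a partial sum of some $Z_{j,n}$ exceeds $\ell^{-1/16}$ in absolute value. After a failure, the AP gives up until the next run. Before a failure, the correction per epoch is $O(\ell T/J)=o(1)$, so $r\in\{-1,0,1\}^N$.

By (12), at fraction $\theta$ of frame $j+1$,
$$(\hat Q_1,\dots,\hat Q_N)/\ell=(1-\theta)\xi_j+\theta\xi_{j+1}+o(1).$$
In frame $0$ the right side is $\xi_0+o(1)$. By convexity and (11), for large $\ell$ every epoch boundary before a failure satisfies
$$\hat Q_0\ge\eta\ell,\qquad L_n\ge\eta\ell/2,\qquad \hat Q_n-\alpha\hat Q_0\le(b_n-\eta)\ell.\tag{13}$$
The first two bounds provide the packets and holes that the next epoch needs. By Lemma 3 and Hoeffding's inequality, a run fails with probability at most $e^{-\ell^c}$.

**Deadlines.** Each epoch opens $(1+o(1))pT$ packets and leaves each client $(1+o(1))(1-\alpha)pT$ new holes. After their first epoch, holes leave the list oldest first. By (H1), client $n$ therefore knows all the unretired packets opened in the run, except possibly the last $L_n/(1-\alpha)+o(\ell)$. By (13),
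$$\hat Q_0+\frac{L_n}{1-\alpha}=\frac{\hat Q_n-\alpha\hat Q_0}{1-\alpha}\le(a_n-\eta)\ell .$$
Since $T=o(\ell)$, every unretired packet opened in the run and due in the run is played. A retired packet is sent before it is due, and it is lost only by the client for which it was retired.

**Cost.** By (7), the expected weighted number of retirements per frame is at most $J\Lambda_{\mathcal S}(w)/\ell+O(1)$, including rounding. A restart loses $O(\ell)$ packets, and occurs once per $\lceil\ell\rceil J$ slots. Therefore
$$w\cdot\delta\le\frac{\Lambda_{\mathcal S}(w)}{\ell}+O(1/J)+O(e^{-\ell^c})=\frac{\Lambda_{\mathcal S}(w)+o(1)}{\ell}.\qquad∎$$

We can now state the main result.

**Theorem 4 (Capacity region for QoE).** *In the model and limit of Section 3, a vector $\beta\in\mathbb R_+^N$ is feasible if and only if*
$$w\cdot\beta\ge\Lambda(w)\qquad\text{for all }w\in\mathbb R_+^N.$$
*Every feasible vector is achieved by linear codes.*

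*Proof.* Necessity is Theorem 2. For sufficiency, let $\mathcal R_\ell$ be the set of vectors that dominate $\ell\delta$ for some linear policy. It is convex, because the seed can choose between policies.

Suppose that $\beta$ satisfies the inequalities, but that $\beta+\gamma\mathbf 1\notin\mathcal R_\ell$ for some $\gamma>0$ along a sequence $\ell\to\infty$. Separation gives probability vectors $w^\ell$ with
$$w^\ell\cdot\beta+\gamma\le\inf_{y\in\mathcal R_\ell}w^\ell\cdot y.$$
Pass to a subsequence with $w^\ell\to w$. For any $\kappa>0$, we eventually have $w^\ell\le w+\kappa\mathbf 1$. Theorem 3 then gives
$$w\cdot\beta+\gamma\le\Lambda(w+\kappa\mathbf 1)\le(w+\kappa\mathbf 1)\cdot\beta,$$
which is false for small $\kappa$. So $\beta+\gamma\mathbf 1\in\mathcal R_\ell$ for all large $\ell$. Letting $\gamma\to0$ slowly completes the proof. ∎

## 7 Asymptotic Results With Respect to Audience Size

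Define
$$\bar\beta_n=\frac{\varepsilon_n}{\exp\!\Big(\dfrac{2\varepsilon_na_n}{p(2-p)}\Big)-1},$$
with $\bar\beta_n=p(2-p)/(2a_n)$ when $\varepsilon_n=0$. Note that $a_n/(p(2-p))=b_n/\sigma^2$.

**Theorem 5.** *In the model and limit of Section 3, the vector $\bar\beta$ is feasible for every $N$. If $p$ is fixed and all pairs $(a_n,\varepsilon_n)$ lie in a fixed compact subset of $(0,\infty)\times\mathbb R$, then every feasible $\beta$ satisfies*
$$\sum_n\beta_n\ge\sum_n\bar\beta_n-o(N)\qquad(N\to\infty).$$

*Proof.* Let $\rho_n$ be the probability density on $[0,b_n]$ proportional to $e^{-2\varepsilon_nx/\sigma^2}$. For $f\in\mathcal F_w$,
$$\int_0^{b_n}\Big(\frac{\sigma^2}2\partial_n^2f-\varepsilon_n\partial_nf\Big)\rho_n\,dx_n=\frac{\sigma^2}{2}\Big[\rho_n\,\partial_nf\Big]_0^{b_n}\le\frac{\sigma^2}{2}\rho_n(b_n)w_n=w_n\bar\beta_n .$$
The product of these densities is supported in $\mathcal P$. Hence $\Lambda(w)\le w\cdot\bar\beta$, and $\bar\beta$ is feasible by Theorem 4.

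For the lower bound, we show that a typical client has little influence on the smallest backlog. The constants below do not depend on $N$.

Apply Lemma 1 repeatedly, with $\mathcal S=\mathcal P$, $w=\mathbf 1$, and independent copies $Z_j$ of $Z^{(s)}$. This gives a stationary chain in $\mathcal P$ with
$$\xi_{j+1}=\xi_j+Z_j+A_j,\qquad \mathbb E\sum_n(-A_{j,n})^+\le s\Lambda(\mathbf 1).$$
Let $m_j=\min_n\xi_{j,n}$ and $\bar m=\mathbb E[m_j]$. The constraints of $\mathcal P$ imply $\xi_{j,n}\in[m_j,m_j+b_n]$.

Let $\mathcal G_{j,n}$ be generated by $Z_{0,n},\dots,Z_{j-1,n}$, and put $y_{j,n}=\mathbb E[\xi_{j,n}\mid\mathcal G_{j,n}]-\bar m$. Then
$$y_{j+1,n}=y_{j,n}+Z_{j,n}+\mathbb E[A_{j,n}\mid\mathcal G_{j+1,n}].$$
The distance from $y_{j,n}$ to $[0,b_n]$ is at most $e_{j,n}=|\mathbb E[m_j\mid\mathcal G_{j,n}]-\bar m|$. The fields $\mathcal G_{j,n}$ are independent across $n$. Bessel's inequality therefore gives $\sum_n\mathbb E[e_{j,n}^2]\le\operatorname{Var}(m_j)\le C$, and so $\sum_n\mathbb E[e_{j,n}]\le C\sqrt N$.

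Fix $\eta>0$. The solution of $\frac{\sigma^2}2\phi''-\varepsilon_n\phi'=\bar\beta_n$ with $\phi'(0)=0$ has a derivative that increases to $\phi'(b_n)=1$. Extend it smoothly beyond $[0,b_n]$ and slightly rescale and shift its derivative. This gives $\phi_n$ with $0\le\phi_n'\le1$, with second and third derivatives bounded by $C_\eta$, and with
$$\frac{\sigma^2}2\phi_n''-\varepsilon_n\phi_n'\ge\bar\beta_n-\eta\quad\text{on }[0,b_n].$$
For $s\le1$, Itô's formula and Jensen's inequality give
$$\mathbb E[\phi_n(y_{j+1,n})-\phi_n(y_{j,n})]\ge s\Big(\bar\beta_n-\eta-C_\eta\big(\mathbb E[e_{j,n}]+\sqrt s\big)\Big)-\mathbb E(-A_{j,n})^+ .$$
Sum over $n$ and average over $j$. The left side vanishes in the limit because the $y_{j,n}$ are bounded. Dividing by $s$ and letting $s\to0$, we obtain
$$\Lambda(\mathbf 1)\ge\sum_n\bar\beta_n-\eta N-C_\eta\sqrt N .$$
Since $\eta$ is arbitrary, Theorem 2 completes the proof. ∎

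**Corollary 1.** *Let all links be fully loaded and all latencies equal to $\ell$. Let $c_N$ be the least number for which $(c_N,\dots,c_N)$ is feasible. Then*
$$c_1=\frac{p(1-p)}2,\qquad \frac{p(2-p)}4\le c_N\le\frac{p(2-p)}2\quad(N\ge2),\qquad \lim_{N\to\infty}c_N=\frac{p(2-p)}2 .$$

*Proof.* The upper bound and the limit follow from Theorem 5. For $N=1$ we have $\mathcal P=[0,1]$, and the two one-dimensional calculations in that proof give $\Lambda(1)=\sigma^2/2$.

For $N\ge2$, put $b=1-\alpha$. On $\mathcal P$ we have $|x_n-x_m|\le b$. Take a smooth even function $\psi$ with bounded derivatives, $|\psi'|\le1/2$, and $\psi''\ge(1-\eta)/(2b)$ on $[-b,b]$. Then
$$f(x)=\frac12\sum_nx_n+\frac1{N-1}\sum_{m<n}\psi(x_n-x_m)$$
lies in $\mathcal F_{\mathbf 1}$ and satisfies $\mathcal Lf\ge(1-\eta)N\sigma^2/(4b)$ on $\mathcal P$. Apply Theorem 2, let $\eta\to0$, and use $\sigma^2/b=p(2-p)$. ∎

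**Remark 1.** On reliable links, the largest relative loss comes from the second viewer. For $p=0.9$, one client has $c_1=0.045$ and two clients have $c_2\ge0.2475$. No audience has a constant above $0.495$.

## 8 Conclusion

We determined the heavy-traffic capacity region for QoE of live broadcast over independent erasure links with instantaneous public feedback. Optimizing over all codes reduces to confining a Brownian motion to a polytope defined by pairwise constraints. In a large audience, sharing the stream has the same effect as shortening each client's latency by the factor $(1-p)/(2-p)$.

The limit $\ell\to\infty$ is taken before $N\to\infty$, and the error terms of our code grow at least exponentially with $N$. The results therefore do not cover audiences that grow quickly with the latency. Delayed feedback and correlated links also remain open.

## References

[1] P.-C. Hsieh, X. Liu, and I-H. Hou. Fresher content or smoother playback? A Brownian-approximation framework for scheduling real-time wireless video streams. *ACM MobiHoc*, 2020. arXiv:1911.00902.

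[2] D. Guo, K. Nakhleh, I-H. Hou, S. Kompella, and C. Kam. AoI, timely-throughput, and beyond: A theory of second-order wireless network optimization. arXiv:2407.15983.

[3] R. Atar and M. Shifrin. An asymptotic optimality result for the multiclass queue with finite buffers in heavy traffic. arXiv:1412.6775.

[4] R. Hynd. The eigenvalue problem of singular ergodic control. *Comm. Pure Appl. Math.*, 2012.

[5] T. G. Kurtz and R. H. Stockbridge. Stationary solutions and forward equations for controlled and singular martingale problems. *Electron. J. Probab.*, 2001.

[6] M. Durvy, C. Fragouli, and P. Thiran. Towards reliable broadcasting using ACKs. *IEEE ISIT*, 2007.

[7] J. K. Sundararajan, D. Shah, and M. Médard. Feedback-based online network coding. arXiv:0904.1730.

[8] J. K. Sundararajan, P. Sadeghi, and M. Médard. A feedback-based adaptive broadcast coding scheme for reducing in-order delivery delay. *NetCod*, 2009.

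[9] X. Li, C.-C. Wang, and X. Lin. Throughput and delay analysis on uncoded and coded wireless broadcast with hard deadline constraints. *IEEE INFOCOM*, 2010.

[10] G. Joshi, Y. Kochman, and G. Wornell. On throughput-smoothness trade-offs in streaming communication. arXiv:1511.08143.

[11] L. Georgiadis and L. Tassiulas. Broadcast erasure channel with feedback: Capacity and algorithms. *NetCod*, 2009.

[12] A. Vahid, M. A. Maddah-Ali, and A. S. Avestimehr. Capacity results for binary fading interference channels with delayed CSIT. *IEEE Trans. Inf. Theory*, 2014.

[13] C.-C. Wang. On the capacity of 1-to-K broadcast packet erasure channels with channel output feedback. *IEEE Trans. Inf. Theory*, 2012.

[14] M. Gatzianas, L. Georgiadis, and L. Tassiulas. Multiuser broadcast erasure channel with feedback: Capacity and algorithms. *IEEE Trans. Inf. Theory*, 2013.

[15] A. Ghorbel, M. Kobayashi, and S. Yang. Content delivery in erasure broadcast channels with cache and feedback. *IEEE Trans. Inf. Theory*, 2016.

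[16] M. Sion. On general minimax theorems. *Pacific J. Math.*, 1958.

[17] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

[18] C.-G. Esseen. On mean central limit theorems. *Kungl. Tekn. Högsk. Handl. Stockholm*, 1958.
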